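# Minimal representations of random mixtures in Bayes Hilbert spaces without tightness or pure pixels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patanè, Greven and Menafoglio identify the vertices of a random density mixture by maximising the total variance of its proportions, under a tightness assumption and a probabilistic pure pixel assumption. We show that, in square-root coordinates, both assumptions can be replaced by one condition that is necessary and sufficient for stable identification. It follows from the pure pixel assumption alone, and it also holds in examples where volume minimisation misses the true vertices. For $m\ge3$ vertices, no choice of $m-1$ coordinates makes tightness superfluous. For isometric log-ratio coordinates, we determine exactly which normal and Dirichlet models are tight for every mean. Finally, we obtain a consistent unmixing procedure from a linear program.

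## 1 Introduction

Unmixing describes each density in a population as a convex combination of a few latent densities, called vertices. Any simplex containing the population gives such a description, so the vertices are meaningful only once a rule selects one simplex.

Patanè, Greven and Menafoglio [14] select the simplex whose proportions have the largest total variance. Their main theorem says that this rule returns the true vertices, and only these, if the mixture is non-degenerate, is *tight*, and satisfies the *Probabilistic Pure Pixel* (3P) assumption. Tightness is a hypothesis on the variances of all competing representations. It is motivated informally in [14], but is not verified there for any distribution. Under 3P it is in fact equivalent to the conclusion of the theorem (Remark 1).

In this work we remove tightness and weaken 3P. Computing the variance from the square roots of the proportions, we characterise the mixtures for which the rule succeeds (Theorem 1). This uses $m$ coordinates for $m$ vertices, one more than in [14], and we prove that the extra coordinate is unavoidable (Theorem 4). For the isometric log-ratio (ilr) coordinates and the ilr-normal model of [14], we show that tightness for every mean is equivalent to finitely many linear inequalities on the covariance (Theorem 5).

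Identification without pure pixels has mostly been studied through volume. The true simplex is the unique enclosing simplex of minimum volume when the proportions are *sufficiently scattered* [11, 13], and the same condition underlies the recent guarantee for maximising the volume spanned by the proportions [18]. Abdolali and Gillis [1] go beyond it by locating facets that contain many observations. Our condition covers distributions for which the true simplex does not have minimum volume and no observation lies on a facet (Example 1). Dorrell, Latham and Whittington [8] give a necessary and sufficient condition for a different problem, a quadratically regularised non-negative autoencoder with no sum-to-one constraint.

Several of our ingredients have precedents. Convex objectives over feasible changes of barycentric coordinates are used in PCCA+ [7, 16], and square-root penalties on abundances appear in [15]. The contraction of the Hellinger distance under stochastic maps is classical. Theorem 4 is inspired by Chentsov's characterisation of the Fisher metric [3, 5], although we work on a single simplex and assume no regularity. Erb and Ay [10] prove that the Aitchison distance is monotone under amalgamation, which reduces the number of parts. Enlarging a simplex keeps that number fixed and behaves differently.

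Section 2 recalls the setting. Sections 3 and 4 treat square-root and log-ratio coordinates, and Section 5 treats estimation. The proofs are in the appendices.

## 2 Theoretical background

### 2.1 Bayes Hilbert mixtures

The Bayes Hilbert space $B^2(I)$ consists of the positive functions on a compact interval $I$ with square-integrable logarithm, taken up to scale [17]. Its addition $\oplus$ is the pointwise product and its scalar multiplication $\odot$ is the pointwise power. Our results hold in any real separable Hilbert space.

Fix $m\ge2$. Let $S^m\subset\mathbb R^m$ be the probability simplex, $S^m_\circ$ its relative interior, $e_1,\dots,e_m$ its vertices, and $\mathbf 1=\sum_je_j$. A *representation* of a random element $G$ consists of linearly independent vertices $h=(h_1,\dots,h_m)$ and random proportions $p\in S^m$ such that
$$G=\bigoplus_{j=1}^m p_j\odot h_j\quad\text{a.s.}$$
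The vertices determine the proportions. We identify representations that differ by a permutation, and write $\mathcal M(h)$ for the convex hull of $h$.

Throughout, $G$ has a representation and is *non-degenerate*: the affine hull of its support has dimension $m-1$. A representation satisfies *3P* if all its vertices belong to $\operatorname{supp}G$.

### 2.2 Ordering representations

Given a coordinate map $\psi$, put
$$\Sigma_p=\operatorname{Cov}\psi(p),\qquad V(p)=\operatorname{tr}\Sigma_p .$$
Following [14], a representation is *minimal* if no other has a larger $V$. The mixture is *tight* if it has a representation $(h^0,p^0)$ such that:

- **(T1)** every representation with $V\ge V(p^0)$ has its hull inside $\mathcal M(h^0)$;
- **(T2)** among representations with hull inside $\mathcal M(h^0)$, a strictly smaller hull has a strictly larger $V$.

Theorem 1 of [14] states, for $\psi$ with values in $\mathbb R^{m-1}$, that a 3P representation $h^*$ of a tight mixture is its unique minimal representation.

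**Remark 1 (Tightness under 3P).** For any $\psi$, tightness and this conclusion are equivalent. Indeed, under 3P the hull of every representation contains $\mathcal M(h^*)$. If $h^*$ is the unique minimal representation, then $h^0=h^*$ satisfies (T1), and (T2) is vacuous. Conversely, (T2) shows that $h^*$ has at least the variance of $h^0$. Any competitor with at least the variance of $h^*$ then lies in $\mathcal M(h^0)$ by (T1), and equals $h^*$ by (T2).

## 3 Identifiability of mixtures in Hilbert spaces

**Root coordinates.** Let $\psi(p)=(\sqrt{p_1},\dots,\sqrt{p_m})$. For a bounded random variable $X\ge0$, write $N(X)=(\mathbb E\sqrt X)^2$. Then
$$V(p)=1-\sum_{j=1}^mN(p_j).\tag{1}$$
This is finite for every distribution, including those with zero proportions.

Fix a representation $(h^*,p)$ of $G$, and define
$$K=\operatorname{supp}p,\qquad K^*=\{a\in\mathbb R^m: a\cdot x\ge0\text{ for all }x\in K\},$$
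$$\delta(a)=N(a\cdot p)-\sum_{j=1}^ma_jN(p_j),\qquad a\in K^*.$$
The elements of $K^*$ describe the half-spaces containing the mixture, and hence the candidate facets of an enclosing simplex. Those with a negative entry cut off a vertex of $\mathcal M(h^*)$.

**Definition 3.1 (Facet Dominance).** The representation $(h^*,p)$ satisfies *Facet Dominance* (FD) if $\delta(a)>0$ for every $a\in K^*$ with a negative entry.

**Minimal representation.** We call a minimal representation *stable* if every sequence of representations whose variances tend to the maximum has vertices converging to its vertices, up to permutations. Taking constant sequences shows that a stable minimal representation is the only minimal one.

**Theorem 1 (Minimal representation).** *Let $(h^*,p)$ be any representation of a non-degenerate mixture. In root coordinates:*

1. *$h^*$ is minimal if and only if $\delta\ge0$ on $K^*$;*
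2. *$h^*$ is the unique minimal representation and is stable if and only if it satisfies FD.*

In particular, at most one representation of $G$ satisfies FD. Under 3P, no element of $K^*$ has a negative entry, so FD holds vacuously. This gives the conclusion of [14, Theorem 1] without tightness, and it can be made quantitative.

**Corollary 2 (3P suffices).** *If $(h^*,p)$ satisfies 3P, it is the unique minimal representation in root coordinates. Moreover, $\gamma=\min_{j\ne k}\delta(e_j+e_k)$ is positive, and every representation $(h,p')$ with $\Delta=V(p)-V(p')<\gamma/2$ satisfies, after relabelling,*
$$\sum_{j=1}^m\|h_j\ominus h_j^*\|\le\frac{2\Delta}{\gamma-2\Delta}\operatorname{diam}\mathcal M(h^*).$$

**Beyond pure pixels.** When some proportions are bounded away from one, FD can reduce to a comparison with two-part compositions.

**Corollary 3 (Bounded proportions).** *Suppose that $\operatorname{conv}K=\{x\in S^m:x_j\le\rho_j\text{ for }j\in J\}$, with $0<\rho_j<1$. Then FD holds if and only if*
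$$V(p)>V\big(p_j/\rho_j,\;1-p_j/\rho_j\big)\qquad\text{for every }j\in J,$$
*where the right side is (1) for two parts. In particular, FD holds whenever $V(p)>1/2$.*

**Example 1.** Let $m\ge3$ and $0<\rho<1$. Let $U$ and $W$ be independent and uniform on $[0,1]$ and $S^{m-1}$, and put
$$p=\big((1-\rho U)W,\ \rho U\big).$$
This distribution has a bounded density, and the last vertex never contributes more than $\rho$. FD holds for every $\rho$, however small. For $\rho<1/(m-1)$, the true simplex does not have minimum volume, so no condition guaranteeing the success of volume minimisation applies. Both claims are proved in Appendix A.

**The number of coordinates.** One may hope to obtain Corollary 2 with a suitable map into $\mathbb R^{m-1}$. There is none, even among discontinuous maps.

**Theorem 4 (The extra coordinate is necessary).** *Let $m\ge3$, and let $\psi:S^m_\circ\to\mathbb R^{m-1}$ be any non-constant function. There is a non-degenerate mixture with a 3P representation that is not minimal for $\psi$.*

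A constant map makes all representations minimal. Thus tightness cannot simply be deleted from [14, Theorem 1] for any of the maps allowed there.

## 4 Identifiability in log-ratio coordinates

Now let $\psi$ be the ilr transformation, and let $P=I-\mathbf 1\mathbf 1^\top/m$. Define the centred log-ratio covariance $C$ and the variation matrix $T$ by
$$C=\operatorname{Cov}(P\log p),\qquad T_{jk}=\operatorname{Var}\log(p_j/p_k).$$
The matrix $\Sigma_p$ represents $C$ in an orthonormal basis of $\mathbf 1^\perp$, and
$$V(p)=\operatorname{tr}C=\frac{\mathbf 1^\top T\mathbf 1}{2m}.\tag{2}$$

**Definition 4.1 (Balance).** $T$ is *balanced* if $n^\top Tn\le\mathbf 1^\top T\mathbf 1$ for every vector $n$ of $m$ non-negative integers with sum $m$.

Informally, replacing some parts by copies of others must not increase the total variance.

For $c\in S^m_\circ$, let $c\oplus q$ be the composition proportional to $(c_jq_j)_j$. Varying $c$ moves the ilr mean through all of $\mathbb R^{m-1}$ and leaves $T$ unchanged. The distributions below have full support, so 3P holds.

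**Theorem 5 (Tightness in ilr coordinates).** *Let $q$ be ilr-normal with positive definite covariance, or Dirichlet, with variation matrix $T$. Let $G_c$ have vertices $h^*$ and proportions $c\oplus q$. The following are equivalent:*

1. *$T$ is balanced;*
2. *for every $c$, $h^*$ is the unique minimal representation of $G_c$;*
3. *for every $c$, $G_c$ is tight.*

**Corollary 6 (Explicit criteria).** *Let $m\ge3$.*

1. *$T$ is balanced if $\lambda_{\max}(\Sigma_p)/\lambda_{\min}(\Sigma_p)\le m/(m-2)$. This constant cannot be increased.*
2. *For $m=3$, $T$ is balanced if and only if each of $T_{12},T_{13},T_{23}$ is at most the sum of the other two.*
3. *For the Dirichlet distribution with parameters $\alpha_j$, put $s_j=(\log\Gamma)''(\alpha_j)$. Then $T$ is balanced if and only if*
$$(m-3)\max_js_j\le(m-1)\min_js_j.\tag{3}$$
4. *If $p$ is ilr-normal and $C_{jk}\ge C_{jj}$ for some $j\ne k$, then $h^*$ is not minimal, whatever the mean.*

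Every isotropic ilr-normal mixture is therefore tight. So is every symmetric Dirichlet mixture, and every Dirichlet mixture of three vertices.

On the other hand, let $P\log p=(X,\,2X+Y,\,-3X-Y)$, with $X,Y$ independent standard normals. Then $C_{12}=2>C_{11}=1$. The ilr criterion can thus miss the true vertices within the model of [14], with zero mean and no noise.

## 5 Bayes Hilbert unmixing via linear programming

Return to root coordinates, and let $G_1,\dots,G_n$ be independent copies of $G$. For each facet $r$ of their convex hull, choose a non-zero affine function $\ell_r$ on their affine hull that vanishes on the facet and is non-negative on the sample. Consider the linear program
$$\min_{t\ge0}\ \sum_rt_r\Big(\frac1n\sum_{l=1}^n\sqrt{\ell_r(G_l)}\Big)^2\qquad\text{subject to}\qquad\sum_rt_r\ell_r\equiv1.\tag{4}$$

**Proposition 7 (Consistency).** *Suppose that $h^*$ satisfies FD. Almost surely, for all large $n$, every basic optimal solution of (4) has exactly $m$ positive entries. The corresponding functions $t_r\ell_r$ are the barycentric coordinates of a minimal representation of the empirical distribution. Its vertices converge to $h^*$, up to permutations.*

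The program has $m$ equality constraints and one variable per facet. The number of facets can be large when $m$ is large.

## Conclusion

In root coordinates, maximal total variance identifies the vertices stably exactly under Facet Dominance, which is strictly weaker than 3P and requires no tightness. With only $m-1$ coordinates and $m\ge3$, 3P never suffices for all distributions. For ilr coordinates and normal or Dirichlet proportions, balance is the exact condition for success at every mean.

Facet Dominance depends on the distribution as well as on its support, and we do not claim that it holds for every sufficiently scattered mixture. We have not characterised tightness at a single prescribed mean when $T$ is unbalanced. Like Theorem 1 of [14], our results concern noiseless mixtures.

## Appendix A Identifiability of the minimal representation

### A.1 The set of representations

Write $A_i$ for the $i$-th row of a matrix $A$. We call $A$ *stochastic* if it is non-negative and its columns sum to one. Let
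$$\mathcal A=\Big\{A\in\mathbb R^{m\times m}:A_i\in K^*\text{ for all }i,\ \sum_iA_i=\mathbf 1\Big\}.$$
By non-degeneracy, $K$ spans $\mathbb R^m$. Since $0\le A_i\cdot x\le1$ for $A\in\mathcal A$ and $x\in K$, the set $\mathcal A$ is compact.

**Lemma 8 (Change of representation).** *The relations $h_j^*=\bigoplus_iA_{ij}\odot h_i$ give a bijection between labelled representations $h$ of $G$ and invertible matrices $A\in\mathcal A$. The proportions of $h$ are $Ap$. If $h^*$ satisfies 3P, then $K^*=[0,\infty)^m$ and $\mathcal A$ is the set of stochastic matrices.*

**Proof of Lemma 8:** The affine hull of any representation contains that of $\operatorname{supp}G$ and has the same dimension, so the two coincide. Hence $h_j^*=\bigoplus_iA_{ij}\odot h_i$ for a unique $A$ with unit column sums. This matrix is invertible because $h^*$ is linearly independent. Substitution gives $G=\bigoplus_i(Ap)_i\odot h_i$. Thus $Ap\ge0$ almost surely, which means that each $A_i\in K^*$.

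Conversely, an invertible $A\in\mathcal A$ defines linearly independent vertices with proportions $Ap\in S^m$. Finally, 3P says that every $e_j$ belongs to $K$. ∎

### A.2 Comparing representations

**Lemma 9.** *The function $\delta$ is continuous, positively homogeneous and superadditive on $K^*$. For $a\ge0$ we have $\delta(a)\ge0$, with equality exactly when $a$ has at most one non-zero entry. For $A\in\mathcal A$,*
$$V(p)-V(Ap)=\sum_i\delta(A_i).\tag{5}$$

**Proof of Lemma 9:** Continuity and homogeneity are immediate. Jensen's inequality for the Euclidean norm gives
$$N(X+Y)=\big(\mathbb E\|(\sqrt X,\sqrt Y)\|\big)^2\ge\|\mathbb E(\sqrt X,\sqrt Y)\|^2=N(X)+N(Y).\tag{6}$$
So $\delta$ is superadditive. Equality in (6) forces $(\sqrt X,\sqrt Y)$ to lie almost surely on a fixed ray. Non-degeneracy excludes this for $(X,Y)=(p_j,p_k)$ with $j\ne k$. Thus $\delta(e_j)=0$ and $\gamma=\min_{j\ne k}\delta(e_j+e_k)>0$.

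For $a\ge0$ with $s=\sum_ja_j>0$, write
$$a=\sum_{j<k}\frac{a_ja_k}{s}(e_j+e_k)+\sum_j\frac{a_j^2}{s}e_j .$$
Superadditivity yields
$$\delta(a)\ge\frac\gamma2\Big(s-\frac1s\sum_ja_j^2\Big)\ge\frac\gamma2\big(s-\max_ja_j\big),\tag{7}$$
which proves the second claim. Identity (5) follows from (1) and $\sum_iA_i=\mathbf 1$. ∎

**Proof of Theorem 1:** *Sufficiency.* If $\delta\ge0$ on $K^*$, then $h^*$ is minimal by (5).

Assume FD. By Lemma 9, $\delta\ge0$ on $K^*$, and $\delta$ vanishes only on non-negative multiples of the $e_j$. If $m$ such vectors sum to $\mathbf 1$, they are $e_1,\dots,e_m$ in some order. Therefore, even when $A$ is not assumed invertible,
$$A\in\mathcal A,\quad V(Ap)\ge V(p)\quad\Longrightarrow\quad A\text{ is a permutation matrix}.\tag{8}$$
Suppose that $V(A^{(n)}p)\to V(p)$. By compactness of $\mathcal A$, continuity and (8), the distance from $A^{(n)}$ to the set of permutation matrices tends to zero. The same then holds for the inverses, so the vertices converge to $h^*$ up to permutations.

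*Necessity.* Suppose that $b\in K^*$ satisfies $b_k=1>b_j$ for all $j\ne k$. Let $A[b]$ have $k$-th row $b$, and $j$-th row $(1-b_j)e_j$ for $j\ne k$. Then $A[b]\in\mathcal A$, and
$$\det A[b]=\prod_{j\ne k}(1-b_j)>0,\qquad V(p)-V(A[b]p)=\delta(b).\tag{9}$$

Now let $a\in K^*$ have a negative entry. It also has a positive entry, since otherwise $a\cdot p=0$ almost surely, against non-degeneracy. Rescale so that $a_k=\max_ja_j=1$, and put $b^\varepsilon=(a+\varepsilon e_k)/(1+\varepsilon)$. By (9), the matrices $A[b^\varepsilon]$ define representations whose variances tend to $V(p)-\delta(a)$ as $\varepsilon\downarrow0$.

If $\delta(a)<0$, then $h^*$ is not minimal. If $\delta(a)=0$, the variances tend to $V(p)$, while the matrices tend to a matrix with a negative entry. The vertices then do not converge to $h^*$ up to permutations, so $h^*$ is not a stable minimal representation. Since $\delta\ge0$ on non-negative vectors, both converses follow. ∎

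**Proof of Corollary 2:** By Lemma 8, FD holds vacuously and $h$ corresponds to a stochastic matrix $A$. Mark one largest entry in each row, and let $\eta$ be the sum of the unmarked entries. By (5) and (7), $\eta\le2\Delta/\gamma<1$.

Each column sums to one, so each contains a marked entry. After relabelling, the marked entries form the diagonal. Since $h_j^*\ominus h_j=\bigoplus_{i\ne j}A_{ij}\odot(h_i\ominus h_j)$, the error $E=\sum_j\|h_j\ominus h_j^*\|$ satisfies
$$E\le\eta\operatorname{diam}\mathcal M(h)\le\eta\big(\operatorname{diam}\mathcal M(h^*)+E\big).$$
Rearranging proves the bound. ∎

**Proof of Corollary 3:** The cone generated by $K$ is defined by $x\ge0$ and $(\rho_j\mathbf 1-e_j)\cdot x\ge0$ for $j\in J$. By Farkas' lemma, $K^*$ is generated by $e_1,\dots,e_m$ and the vectors $\rho_j\mathbf 1-e_j$. An element with a negative entry must involve one of the latter with a positive coefficient. By Lemma 9, FD is thus equivalent to $\delta(\rho_j\mathbf 1-e_j)>0$ for all $j\in J$. Now
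$$\delta(\rho_j\mathbf 1-e_j)=N(\rho_j-p_j)+N(p_j)-\rho_j(1-V(p))=\rho_j\big[V(p)-V(p_j/\rho_j,1-p_j/\rho_j)\big].$$
For any $U\in[0,1]$ we have $\mathbb E\sqrt U+\mathbb E\sqrt{1-U}\ge1$. Hence $N(U)+N(1-U)\ge1/2$, that is, $V(U,1-U)\le1/2$. ∎

**Proof of the claims in Example 1:** Here $K=\{x\in S^m:x_m\le\rho\}$ and $V(U,1-U)=1/9$. For $W$ uniform on $S^k$,
$$\beta_k:=\sum_jN(W_j)=k\Big(\frac{\Gamma(3/2)\Gamma(k)}{\Gamma(k+1/2)}\Big)^2 .$$
We have $\beta_2=8/9$ and $\beta_{k+1}/\beta_k=k(k+1)/(k+1/2)^2<1$. By independence and the strict Jensen inequality,
$$1-V(p)=\beta_{m-1}N(1-\rho U)+\frac{4\rho}9<\frac89\Big(1-\frac\rho2\Big)+\frac{4\rho}9=\frac89 .$$
Corollary 3 gives FD.

The volume claim is an instance of Klee's facet-centroid condition [12], and can be checked directly. For $t>0$, take $b=(e_1+t(\rho\mathbf 1-e_m))/(1+t\rho)$ in (9). Then
$$\det A[b]=\frac{1+t}{(1+t\rho)^{m-1}},$$
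which exceeds one for small $t$ when $\rho<1/(m-1)$. The corresponding simplex has volume $\operatorname{vol}\mathcal M(h^*)/\det A[b]$. ∎

## Appendix B The number of coordinates

**Proof of Theorem 4:** Put $d(x,y)=\|\psi(x)-\psi(y)\|$. Suppose first that $d(Ax,Ay)>d(x,y)$ for some invertible stochastic $A$ and some $x,y\in S^m_\circ$. Let $\nu$ give positive mass to each point of a countable dense subset of $S^m_\circ$, with masses decreasing fast enough that $\psi$ and $\psi\circ A$ are square-integrable. Take
$$p\sim(1-\varepsilon)\operatorname{Unif}\{x,y\}+\varepsilon\nu .$$
The resulting mixture is non-degenerate and satisfies 3P. As $\varepsilon\downarrow0$, we have $V(p)\to d(x,y)^2/4$ and $V(Ap)\to d(Ax,Ay)^2/4$. For small $\varepsilon$, the 3P representation is not minimal.

It remains to derive a contradiction from the assumption that
$$d(Ax,Ay)\le d(x,y)\quad\text{for all invertible stochastic }A\text{ and all }x,y\in S^m_\circ.\tag{10}$$

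*Step 1: $\psi$ is locally bi-Lipschitz.* Let $D\subset S^m_\circ$ be compact and convex, with non-empty relative interior, and large enough that $\psi$ is not constant on it. Put $\beta=\min_{u\in D}\min_ju_j/\sqrt2$. We claim that, for $u,v,x,y\in D$,
$$\|u-v\|\le\beta\|x-y\|\quad\Longrightarrow\quad d(u,v)\le d(x,y).\tag{11}$$
We may assume $u\ne v$. Let $t=\|u-v\|/\|x-y\|$, and choose an orthogonal map $O$ of $\mathbf 1^\perp$ with $tO(y-x)=v-u$. Since $S^m$ has diameter $\sqrt2$ and $t\le\beta$, the injective affine map $z\mapsto u+tO(z-x)$ sends $S^m$ into itself. It is therefore given by an invertible stochastic matrix, and (10) implies (11).

Cut a segment $[u,v]\subset D$ into equal pieces of length at most $\beta\|x-y\|$. Then (11) gives
$$d(u,v)\le\frac{2\sqrt2}{\beta\|x-y\|}\,d(x,y)\qquad(x\ne y).$$
Fixing $x,y$ shows that $\psi(D)$ is bounded. Fixing $u,v$ with $d(u,v)>0$ shows that $d(x,y)\ge c_1\|x-y\|$ on $D$, for some $c_1>0$.

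For the upper bound, let $r=\|u-v\|>0$. A maximal $(r/\beta)$-separated subset of $D$ has at least $c_2r^{-(m-1)}$ points, with $c_2>0$ independent of $r$. By (11), their images are $d(u,v)$-separated in the bounded set $\psi(D)\subset\mathbb R^{m-1}$. Comparing volumes gives $d(u,v)\le c_3r$.

In particular, $\psi$ is continuous. Approximating $A$ by $(1-\varepsilon)A+\varepsilon I$ extends (10) to all stochastic matrices without a zero row.

*Step 2: the induced metric is the Fisher metric.* By Rademacher's theorem, $\psi$ is differentiable almost everywhere. At a point $x$ of differentiability, Step 1 shows that
$$g_x(v,w)=\langle\psi'(x)v,\psi'(x)w\rangle$$
is an inner product on $\mathbf 1^\perp$. Consider the stochastic matrix defined by
$$R_{i,x}z=z_ie_i+\frac{\sum_{l\ne i}z_l}{1-x_i}(x-x_ie_i).$$
It fixes $x$ and acts on $\mathbf 1^\perp$ as the projection $v\mapsto v_i(e_i-x)/(1-x_i)$. By (10), this projection is a contraction for $g_x$, so it is $g_x$-orthogonal. Consequently $g_x(e_i-x,v)=\lambda_iv_i$ for some $\lambda_i>0$.

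The identity $\sum_ix_i(e_i-x)=0$ gives $\sum_ix_i\lambda_iv_i=0$ for all $v\in\mathbf 1^\perp$. Hence $x_i\lambda_i=\kappa(x)$ does not depend on $i$. Writing $w=\sum_iw_i(e_i-x)$ for $w\in\mathbf 1^\perp$, we obtain
$$g_x(v,w)=\kappa(x)\sum_i\frac{v_iw_i}{x_i}.$$

Let $x,y$ be points of differentiability with $x_i=y_i$. The matrix $R_{i,y}$ sends $x$ to $y$ and $e_i-x$ to $e_i-y$. Since $g_x(e_i-x,e_i-x)=\kappa(x)(1-x_i)/x_i$, inequality (10) gives $\kappa(y)\le\kappa(x)$. By symmetry, equality holds.

Thus, on a set of full measure, $\kappa$ is a function of $x_1$ alone and also of $x_2$ alone. As $m\ge3$, Fubini's theorem shows that $\kappa$ is almost everywhere constant on any open box in the coordinates $x_1,\dots,x_{m-1}$. Fix a small box and rescale $\psi$ so that this constant is $1/4$.

*Step 3: curvature.* By Step 2, $\Psi(u)=\psi(u_1^2,\dots,u_m^2)$ is a bi-Lipschitz map from an open subset of the unit sphere of $\mathbb R^m$ into $\mathbb R^{m-1}$, whose differential is almost everywhere an isometry. Its image is open by invariance of domain. Lipschitz maps preserve null sets, so the differential of $\Psi^{-1}$ is also almost everywhere an isometry.

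Integrating along almost every short geodesic, and then using continuity, shows that both maps are locally 1-Lipschitz. Hence $\Psi$ preserves geodesic distances on a small spherical cap.

Take two orthogonal geodesics through the centre $o$ of the cap. Choose $u_+,u_-$ on the first and $w$ on the second, all at a small distance $r$ from $o$. In the image, $\Psi(o)$ is the midpoint of $\Psi(u_\pm)$, and $\Psi(w)$ is equidistant from these two points. So the distance from $w$ to $u_+$ is $\sqrt2\,r$. On the sphere, the cosine of this distance is $\cos^2r$. But
$$\cos^2r-\cos(\sqrt2\,r)=r^4/6+O(r^6)\ne0$$
for small $r$, a contradiction. ∎

## Appendix C Proofs of Section 4

By Lemma 8, the representations of $G_c$ correspond to the invertible stochastic matrices $A$. If $p$ is proportional to $e^Z=(e^{Z_j})_j$, then $V(Ap)=\operatorname{tr}\operatorname{Cov}F(Z)$, where
$$F(z)=P\log(Ae^z),\qquad F'(z)=PB(z),\qquad B_{ij}(z)=\frac{A_{ij}e^{z_j}}{\sum_kA_{ik}e^{z_k}}.$$
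The rows of $B(z)$ are probability vectors, so $F$ is Lipschitz and all variances below are finite. If $A$ is not a permutation matrix, then some row of $A$ has two positive entries.

For the Dirichlet case we need the following lemma. Its inequality is the variance bound of Cacoullos [2].

**Lemma 10.** *Let $Z=\log W+c_0$, where $W\sim\operatorname{Gamma}(\alpha,1)$ and $c_0$ is a constant. There is a positive, strictly decreasing function $\tau$ such that $\mathbb E\tau(Z)=\operatorname{Var}Z$ and*
$$\operatorname{Var}g(Z)\le\mathbb E\big[\tau(Z)g'(Z)^2\big]$$
*for every smooth Lipschitz $g$.*

**Proof of Lemma 10:** We may take $c_0=0$. Let $f$ be the density of $Z$, and define $\tau$ by
$$\tau(z)f(z)=\iint_{u<z<v}(v-u)f(u)f(v)\,du\,dv=\operatorname{Cov}(Z,1_{\{Z>z\}}).$$
Integrating over $z$ gives $\mathbb E\tau(Z)=\operatorname{Var}Z$. The inequality follows by inserting $(g(v)-g(u))^2\le(v-u)\int_u^vg'^2$ into
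$$\operatorname{Var}g(Z)=\iint_{u<v}(g(v)-g(u))^2f(u)f(v)\,du\,dv .$$

Put $x=e^z$ and use $\log W=\int_0^\infty(e^{-t}-e^{-tW})\,dt/t$. The integral of the absolute value is $|\log W|$, so Fubini's theorem applies and gives
$$\tau(z)f(z)=\int_0^\infty\operatorname{Cov}(e^{-tW},1_{\{W\le x\}})\frac{dt}t=\int_0^\infty\frac{\mathbb P(x<W\le(1+t)x)}{t(1+t)^\alpha}\,dt .$$
Since $f(z)=x^\alpha e^{-x}/\Gamma(\alpha)$,
$$\tau(z)=\int_0^\infty\frac1{t(1+t)^\alpha}\int_1^{1+t}u^{\alpha-1}e^{-x(u-1)}\,du\,dt,$$
which is strictly decreasing in $x$. ∎

**Proof of Theorem 5:** Statements 2 and 3 are equivalent by Remark 1.

*Balance is necessary.* Let $n$ violate Definition 4.1, and put $J=\{j:n_j=0\}$. Choose a map $f$ of $\{1,\dots,m\}$ to itself with $|f^{-1}(j)|=n_j$ for all $j$, and $f(j)=j$ for $j\notin J$. Define
$$(Ax)_i=\frac{x_{f(i)}}{n_{f(i)}}+1_{\{i\in J\}}x_i .$$
This matrix is stochastic. When the indices in $J$ are listed last, it is triangular with positive diagonal, so it is invertible.

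Take $c_j$ proportional to $t$ on $J$ and to $1$ elsewhere, and let $p=c\oplus q$. Up to a term common to all $i$,
$$\log(Ap)_i=\log\big(q_{f(i)}/n_{f(i)}+t\,1_{\{i\in J\}}q_i\big).$$
As $t\downarrow0$, the right side tends to $\log q_{f(i)}-\log n_{f(i)}$ in $L^2$, by dominated convergence. By (2),
$$V(Ap)\longrightarrow\frac1{2m}\sum_{i,l}T_{f(i)f(l)}=\frac{n^\top Tn}{2m}>\frac{\mathbf 1^\top T\mathbf 1}{2m}=V(p).$$
So $h^*$ is not minimal for small $t$.

*Balance is sufficient: the normal case.* Take $Z=P\log p$, a Gaussian vector with covariance $C$ and support $\mathbf 1^\perp$. The Gaussian Poincaré inequality [4, 6] states that $\operatorname{Var}g(Z)\le\mathbb E[\nabla g(Z)^\top C\nabla g(Z)]$ for smooth Lipschitz $g$, with equality only if $g$ is affine on the support. Applied to each coordinate of $F$, it gives
$$V(Ap)\le\mathbb E\,Q(B(Z)),\qquad Q(B)=\operatorname{tr}(PBCB^\top P).$$

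The function $Q$ is convex. Its maximum over matrices whose rows are probability vectors is therefore attained at a matrix with rows $e_{f(1)},\dots,e_{f(m)}$, for some map $f$. At such a matrix, with $n_j=|f^{-1}(j)|$,
$$Q(B)=\frac1{2m}\sum_{i,l}\operatorname{Var}(Z_{f(i)}-Z_{f(l)})=\frac{n^\top Tn}{2m}\le V(p).$$
Hence $V(Ap)\le V(p)$.

Suppose that equality holds. Then $F$ is affine on $\mathbf 1^\perp$, and thus on $\mathbb R^m$, since $F(z)=F(Pz)$. So every difference $B_{ij}-B_{lj}$ is constant. Differentiating in $z_k$, for $k\ne j$, gives $B_{ij}B_{ik}=B_{lj}B_{lk}$.

If some row of $A$ had positive entries in columns $j$ and $k$, then every row would. As $z_j\to\infty$, all rows of $B(z)$ would tend to $e_j$, so their constant differences would vanish. The rows of $A$ would then be proportional, contradicting invertibility. Therefore $A$ is a permutation matrix.

*Balance is sufficient: the Dirichlet case.* Take $Z_j=\log c_j+\log W_j$, with independent $W_j\sim\operatorname{Gamma}(\alpha_j,1)$. Then $\operatorname{Var}Z_j=s_j$ and $T_{jk}=s_j+s_k$ for $j\ne k$, so
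$$n^\top Tn=2\sum_js_jn_j(m-n_j).\tag{12}$$
Balance at the vectors $n=\mathbf 1+e_j-e_k$ gives (3). Put $\lambda=(m-1)\min_js_j$ and $\theta_j=\lambda/s_j>0$. By (3), $m-3\le\theta_j\le m-1$. For every integer $r\ge0$,
$$m-1+\theta_j(r-1)-r(m-r)=(r-1)(\theta_j+r+1-m)\ge0.\tag{13}$$
It follows that
$$m\|Pb\|^2\le m-1+\theta_j\Big(\sum_ib_i-1\Big)\qquad\text{for }b\in[0,1]^m.\tag{14}$$
Indeed, the left side is convex, the right side is affine, and at a vertex of the cube with $r$ ones the inequality is (13).

The Efron–Stein inequality [9] bounds the variance of a function of independent variables by the sum of its expected conditional variances in each variable. Let $\tau_j$ be the function of Lemma 10 for $Z_j$, and let $L_j=\sum_iB_{ij}(Z)$. Combining Efron–Stein, Lemma 10 and (14),
$$mV(Ap)\le\sum_j\mathbb E\big[\tau_j(Z_j)\,m\|PB(Z)e_j\|^2\big]\le\sum_j\mathbb E\big[\tau_j(Z_j)\big(m-1+\theta_j(L_j-1)\big)\big].$$

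With the other variables fixed, $L_j$ is non-decreasing in $Z_j$, while $\tau_j$ is strictly decreasing. Chebyshev's covariance inequality gives $\mathbb E[\tau_j(Z_j)L_j]\le s_j\mathbb EL_j$. If $A$ is not a permutation matrix, some $L_j$ is strictly increasing in $Z_j$, and the inequality is strict for that $j$. Since $\sum_jL_j=m$, we then have
$$mV(Ap)<(m-1)\sum_js_j+\lambda\sum_j(\mathbb EL_j-1)=mV(p).\qquad∎$$

**Proof of Corollary 6:** *Part 1.* Put $M_n=\operatorname{diag}(n)-nn^\top/m$. Since $T_{jk}=C_{jj}+C_{kk}-2C_{jk}$,
$$\frac{n^\top Tn-\mathbf 1^\top T\mathbf 1}{2m}=\operatorname{tr}\big(C(M_n-P)\big).$$
Let $n$ have $r$ zero entries. The kernel of $M_n$ contains $\mathbf 1$ and the $r$ corresponding coordinate vectors. By interlacing for a rank-one perturbation of $\operatorname{diag}(n)$, the other $m-r-1$ eigenvalues are at least one.

On $\mathbf 1^\perp$, the matrix $M_n-P$ therefore has the eigenvalue $-1$ with multiplicity $r$, and its other eigenvalues are non-negative. Its trace is $-\|n-\mathbf 1\|^2/m\le-2r/m$, so the non-negative eigenvalues sum to at most $r(m-2)/m$. Hence
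$$\operatorname{tr}\big(C(M_n-P)\big)\le r\Big(\frac{m-2}m\lambda_{\max}(\Sigma_p)-\lambda_{\min}(\Sigma_p)\Big),$$
which proves sufficiency.

For sharpness, take $n=\mathbf 1+e_1-e_2$, so that $r=1$ and the trace of $M_n-P$ equals $-2/m$. Let $C$ have eigenvalue $1$ on the negative eigendirection of $M_n-P$, and eigenvalue $\kappa$ on its orthogonal complement in $\mathbf 1^\perp$. Then $\operatorname{tr}(C(M_n-P))=\kappa(m-2)/m-1$, which is positive for $\kappa>m/(m-2)$.

*Part 2.* Up to permutations, the only non-trivial constraint comes from $n=(2,1,0)$. It reads $4T_{12}\le2(T_{12}+T_{13}+T_{23})$.

*Part 3.* Necessity of (3) was shown after (12). Conversely, (3) gives (13). Set $r=n_j$ in (13), multiply by $s_j$ and sum over $j$. Since $\sum_js_j\theta_j(n_j-1)=0$, identity (12) yields balance.

*Part 4.* Let $A$ replace $(p_j,p_k)$ by $(p_j+p_k/2,\,p_k/2)$ and fix the other parts. Put $Z=P\log p$, $Y=Z_k-Z_j$ and $L=\log(1+e^Y/2)$. Then $P\log(Ap)$ equals $Z+LPe_j$ up to a constant, so
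$$V(Ap)-V(p)=2\operatorname{Cov}(Z_j,L)+(1-1/m)\operatorname{Var}L .$$
Gaussian regression on $Y$ gives
$$\operatorname{Cov}(Z_j,L)=\frac{C_{jk}-C_{jj}}{\operatorname{Var}Y}\operatorname{Cov}(Y,L)\ge0 .$$
As $\operatorname{Var}L>0$, we conclude that $V(Ap)>V(p)$. ∎

## Appendix D Proof of Section 5

**Proof of Proposition 7:** Let $K_n$ be the set of the first $n$ sampled proportions with respect to $h^*$, and let $N_n$ be the empirical version of $N$. Almost surely, $K_n$ eventually spans $\mathbb R^m$, the union of the $K_n$ is a dense subset of $K$, and the empirical distributions converge weakly to the law of $p$. We work on this event.

Define $\mathcal A_n$ as $\mathcal A$, with $K_n$ in place of $K$. For large $n$, these sets are compact and decreasing, with intersection $\mathcal A$.

Identify each affine function of $G$ with the vector $a$ for which it equals $a\cdot p$. The facet functions $\ell_r$ then generate $K_n^*$. Given $A\in\mathcal A_n$, decompose each row into these generators. By (6), this produces a feasible point of (4) with cost at most $\sum_iN_n(A_i\cdot p)$.

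Conversely, a basic optimal solution has at most $m$ positive entries. The corresponding rows $t_r\ell_r$, padded with zero rows, form a matrix $A^{(n)}\in\mathcal A_n$ for which $\sum_iN_n(A_i^{(n)}\cdot p)$ equals the optimal cost. Thus $A^{(n)}$ maximises the empirical variance over $\mathcal A_n$. In particular,
$$\sum_iN_n(A_i^{(n)}\cdot p)\le\sum_jN_n(p_j).$$

Let $A\in\mathcal A$ be any subsequential limit of $A^{(n)}$. Weak convergence and the bound $|\sqrt s-\sqrt t|\le\sqrt{|s-t|}$ allow us to pass to the limit, which gives $V(Ap)\ge V(p)$. By (8), $A$ is a permutation matrix.

This holds for every choice of basic optimal solutions. Hence they are all eventually invertible, and they define minimal representations of the empirical distribution whose vertices converge to $h^*$ up to permutations. ∎
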